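\documentclass[12pt]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\der}[2]{\frac{\mathrm{d}#1}{\mathrm{d}#2}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\theenumi}

\theoremstyle{plain}
\newtheorem{Assump}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\title{On the spiking zone of nonlinear bidimensional neuron models: a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}{\bf Abstract}\end{center}
{\it In nonlinear integrate-and-fire neurons with adaptation, a spike is an explosion of the membrane potential. Touboul (2010) proposed to compute it by taking the potential as the independent variable. The method rests on a theorem: while the input stays above a given level, an explicit zone of the phase plane is invariant, the potential increases in it, and the spike time and the adaptation at the spike are limits of the solution of a regular differential system. We give a short proof of this theorem. We put an absolute value around the right-hand side of the voltage equation, which makes invariance immediate, and then observe that the absolute value has no effect in the zone. No exit time, distinction of cases or comparison theorem is needed. The proof applies to continuous inputs and to any locally Lipschitz nonlinearity growing at least like a power greater than one, convex or not. Strict increase requires excluding one degenerate initial condition, at which the original statement is false. We deduce that, for a sufficiently small fixed step and an input bounded below for all time, the Euler error on the spike time of these orbits is unbounded as the cutoff grows. So is the error on the adaptation when both adaptation parameters are positive.}

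\section{Introduction}

A neuron model meant for large simulations has to be cheap, and it has to retain the firing patterns seen in recordings. Integrate-and-fire models with a nonlinear voltage equation and one adaptation variable meet both demands \citep{izhikevich:04,brette-gerstner:05,touboul:08}. Between two spikes, the membrane potential $v$ and the adaptation $w$ obey
\begin{equation}\label{eq:model}
\begin{cases}
v' = F(v)-w+I(t),\\
w' = a\,(b\,v-w),
\end{cases}
\end{equation}
where $I$ is the input current. Throughout the paper $a,b\geq 0$, and $F$ is subject to the following condition only.

\begin{Assump}\label{ass:F}
The function $F:\R\to\R$ is locally Lipschitz, and $F(v)\geq \alpha\,v^{1+\varepsilon}$ for some $\alpha,\varepsilon>0$ and all large $v$.
\end{Assump}

The quadratic, exponential and quartic models of the three papers just cited all satisfy it. A spike is the explosion of $v$ or, in a simulation, its passage above a cutoff $\theta$. The state after the spike is computed from the value of $w$ just before it. Two numbers must therefore be extracted from a singular solution: the time of the spike and the adaptation at that time.

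For constant input, \citet{touboul-brette:09} described an invariant spiking zone, and \citet{touboul:09} studied the adaptation at the spike by writing $w$ as a function of $v$ in that zone. \citet[Theorem~2]{touboul:10} treated time-dependent inputs bounded from below, wrote both $t$ and $w$ as functions of $v$, and built a simulation algorithm on this result. There $F$ is also assumed to be $C^3$ and strictly convex, with a condition on its slope at $-\infty$. The proof separates the cases with and without fixed points, excludes a first exit from the zone by contradiction, and obtains the explosion by comparison with a scalar equation. More recently, \citet[Theorem~22(i)]{veltz:25} gave a brief argument from the direction of the vector field and the same comparison. It concerns $a=b=1$, superquadratic $F$, and a zone lying strictly to the right of all fixed points.

In this paper we prove Touboul's theorem by one argument that covers the whole closed zone and all $a,b\geq0$. We modify the equation, check that the modified solution stays where the modification has no effect, and conclude by uniqueness. This scheme is a familiar way of proving nonnegativity in reaction and reaction--diffusion systems (for that subject see \citealp{pierre:10,haraux:17}). Our contribution is the choice of the modification, which leaves a single derivative to compute. Section~\ref{sec:orbits} contains the theorem and its complete proof. Section~\ref{sec:euler} applies it to the Euler scheme, and section~\ref{sec:discussion} compares the proof with the earlier ones. Appendix~\ref{app:borderline}, which the proof does not use, treats the one initial condition at which the original statement fails, as well as short time windows and discontinuous inputs.

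\section{Orbits in the Spiking Zone}\label{sec:orbits}

Beyond calculus we use only the Cauchy--Lipschitz theorem, in the following form \citep[Chapter~I]{hale:80}. Let $t_0<\tau_1\leq\infty$, and let $f(t,X)$ be continuous on $[t_0,\tau_1)\times\R^2$ and locally Lipschitz in $X$, uniformly in $t$. Then the problem $X'=f(t,X)$, $X(t_0)=X_0$ has a unique maximal solution, defined on some $[t_0,t^*)\subset[t_0,\tau_1)$, and this solution is unbounded if $t^*<\tau_1$.

\subsection{The spiking zone}

Fix a level $I^*\in\R$ and set
\[G(v)=F(v)-b\,v+I^*.\]
By assumption~\ref{ass:F}, $G(v)\geq\frac{\alpha}{2}v^{1+\varepsilon}$ for large $v$. The following zone is that of \citet[Definition~1]{touboul:10}.

\begin{definition}
Let $v_+$ be the largest zero of $G$, with $v_+=-\infty$ if $G$ has no zero. The \emph{spiking zone} is
\[Z^*=\{(v,w)\in\R^2\;;\; v\geq v_+,\ w\leq b\,v\}.\]
\end{definition}

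By continuity, $G>0$ on $(v_+,\infty)$. Hence, if $(v,w)\in Z^*$ and $I\geq I^*$, all three terms on the right of the identity
\begin{equation}\label{eq:three}
F(v)-w+I \;=\; G(v)+(b\,v-w)+(I-I^*)
\end{equation}
are nonnegative, and the first vanishes only at $v=v_+$.

\subsection{Time and adaptation as functions of the potential}

The potential rises as long as the orbit is in $Z^*$, and the orbit stays in $Z^*$ as long as the potential rises. The only difficulty is this circularity. We remove it by solving an equation in which the potential cannot fall.

\begin{theorem}[\citealp{touboul:10}]\label{theo:main}
Let $a,b\geq0$, let $F$ satisfy assumption~\ref{ass:F}, and let $I$ be continuous with $I\geq I^*$ on $[t_0,\tau_1)$, where $\tau_1\leq\infty$. Let $(v,w)$ be the solution of \eqref{eq:model} starting at time $t_0$ from $(v_0,w_0)\in Z^*$, and let $[t_0,t^*)$ be its maximal interval of existence in $[t_0,\tau_1)$.
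\begin{enumerate}
\item The solution remains in $Z^*$.
\item Suppose that $(v_0,w_0,I(t_0))\neq(v_+,b\,v_+,I^*)$, which is automatic if $v_+=-\infty$. Then $v'>0$, so that $v$ is an increasing bijection from $[t_0,t^*)$ onto an interval $[v_0,v_\infty)$. Its inverse $T$ and the function $W=w\circ T$ are $C^1$ and satisfy
\begin{equation}\label{eq:WT}
\der{T}{v}=\frac{1}{F(v)-W+I(T)},\qquad
\der{W}{v}=\frac{a\,(b\,v-W)}{F(v)-W+I(T)}.
\end{equation}
The time $t^*$ is finite. If $t^*<\tau_1$, in particular if $\tau_1=\infty$, the potential explodes: $v_\infty=\infty$. Whenever it explodes, the explosion time and the adaptation at that time are
\[t^*=\lim_{v\to\infty}T(v),\qquad
\lim_{t\uparrow t^*}w(t)=\lim_{v\to\infty}W(v)\in[w_0,+\infty].\]
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $(v,w)$ denote at first the maximal solution, with the same initial condition, of the locally Lipschitz system
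\[v'=\bigl|F(v)-w+I(t)\bigr|,\qquad w'=a\,(b\,v-w).\]
Then
\begin{equation}\label{eq:monotone}
v'\geq0\qquad\text{and}\qquad
\bigl(e^{at}(b\,v-w)\bigr)'=b\,e^{at}\,v'\geq0,
\end{equation}
so the inequalities $v\geq v_+$ and $b\,v-w\geq0$ persist. This solution thus stays in $Z^*$, where the absolute value can be dropped by \eqref{eq:three}. It therefore solves \eqref{eq:model}. Being either unbounded or defined up to $\tau_1$, it is the maximal solution of \eqref{eq:model}.

(ii) By \eqref{eq:three}, the hypothesis says that $v'(t_0)>0$. As $v$ is nondecreasing, for $t>t_0$ we have $v(t)>v_0\geq v_+$, and so
\[v'(t)\geq G(v(t))>0.\]
Thus $T$ is $C^1$, and the formulas $\mathrm{d}T/\mathrm{d}v=1/v'(T)$ and $\mathrm{d}W/\mathrm{d}v=w'(T)/v'(T)$ are \eqref{eq:WT}. Integrating $\mathrm{d}T/\mathrm{d}v\leq1/G$ from any $x\in(v_0,v_\infty)$ gives
\begin{equation}\label{eq:bound}
t^*=\lim_{v\uparrow v_\infty}T(v)\leq T(x)+\int_x^\infty\frac{\mathrm{d}v}{G(v)}<\infty.
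\end{equation}
In $Z^*$ we have $w'\geq0$, so $w_0\leq w\leq b\,v$, and the solution is bounded if $v_\infty<\infty$. Hence $t^*<\tau_1$ forces $v_\infty=\infty$. Finally, the nondecreasing function $w$ has a limit in $[w_0,+\infty]$ at $t^*$, and $W=w\circ T$ has the same limit at $v_\infty$.
\end{proof}

If $F$ and $I$ are $C^k$, then \eqref{eq:WT} shows by induction that $T$ and $W$ are $C^{k+1}$.

The exclusion in (ii) is absent from the original statement, but it cannot be avoided. For the excluded data $v'(t_0)=0$, so the conclusion $v'>0$ is false. If moreover $I\equiv I^*$, the solution is a fixed point; an example is $(v_0,w_0)=(1,1)$ with $F(v)=v^2$, $a=b=1$ and $I^*=0$. We have also made two implicit conventions explicit: the input is continuous, so that solutions are classical, and the conclusions concern the time window in which $I\geq I^*$. Appendix~\ref{app:borderline} returns to these three points.

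\section{Fixed Time Step Errors at Large Cutoffs}\label{sec:euler}

The reason given by \citet{touboul:10} for integrating \eqref{eq:WT} is that fixed time steps produce errors that are unbounded in the cutoff. That paper argues to first order in the step, using simplified error equations and, for the spike time, scalar models. Theorem~\ref{theo:main} yields a version of this conclusion at fixed step for the full system.

Given a step $\tau>0$, set $t_n=t_0+n\tau$ and consider the Euler iterates
\[
\begin{cases}
v_{n+1}=v_n+\tau\,(F(v_n)-w_n+I(t_n)),\\
w_{n+1}=w_n+\tau\,a\,(b\,v_n-w_n).
\end{cases}
\]
Let $N(\theta)$ be the first index $n$ with $v_n>\theta$. The scheme returns $t_{N(\theta)}$ and $w_{N(\theta)}$ in place of the exact values $T(\theta)$ and $W(\theta)$.

\begin{corollary}
Under the hypotheses of theorem~\ref{theo:main}(ii), suppose that $\tau_1=\infty$ and $a\tau\leq1$. Then $N(\theta)$ is finite for every $\theta$, and
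\[\lim_{\theta\to\infty}\bigl(t_{N(\theta)}-T(\theta)\bigr)=+\infty,\qquad
\limsup_{\theta\to\infty}\frac{w_{N(\theta)}-W(\theta)}{\theta}\geq a\,b\,\tau.\]
In particular the error on the adaptation is unbounded if $ab>0$.
\end{corollary}

\begin{proof}
We first repeat the induction of \citet[Lemma~1]{touboul:10}. If $(v_n,w_n)\in Z^*$, then $w_{n+1}\geq w_n$, and $v_{n+1}-v_n\geq\tau G(v_n)\geq0$ by \eqref{eq:three}. Moreover
\[b\,v_{n+1}-w_{n+1}=(1-a\tau)(b\,v_n-w_n)+b\,(v_{n+1}-v_n)\geq0.\]
So all iterates lie in $Z^*$. The hypothesis of (ii) gives $v_1>v_0\geq v_+$, and therefore $(v_n)$ is strictly increasing. It tends to infinity, since a finite limit would be a zero of $G$ beyond $v_+$. Thus $N(\theta)$ is finite and tends to infinity with $\theta$. As $T(\theta)<t^*<\infty$, the first claim follows.

Next, as in \citet{touboul:09}, equations \eqref{eq:three} and \eqref{eq:WT} give
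\[0\leq\der{W}{v}\leq\frac{a\,(b\,v-w_0)}{G(v)}\qquad(v>v_0).\]
The right-hand side tends to $0$ at infinity, so $W(\theta)=o(\theta)$. For the cutoffs $\theta=v_n$ we have $N(\theta)=n+1$ and
\[w_{N(\theta)}=(1-a\tau)\,w_n+a\,b\,\tau\,v_n\geq(1-a\tau)\,w_0+a\,b\,\tau\,\theta.\]
Letting $n\to\infty$ proves the second claim.
\end{proof}

\section{Discussion}\label{sec:discussion}

The invariance of the spiking zone comes down to the monotonicity of two quantities, $v$ and $e^{at}(b\,v-w)$. The absolute value supplies the first, and the adaptation equation turns the first into the second.

\subsection{Comparison with earlier proofs}

The arguments of \citet{touboul:09,touboul:10} and \citet{veltz:25} infer invariance from the direction of the vector field on the boundary of the zone. Where the field points strictly inwards, an exit time argument justifies this inference. On the closed zone $Z^*$, however, the field can vanish at the corner $(v_+,b\,v_+)$, and it is tangent to the whole edge $w=b\,v$ when $b=0$. A boundary argument then needs a separate treatment of these cases, a perturbation, or a general invariance theorem such as that of \citet{nagumo:42}. Line \eqref{eq:monotone} replaces all of this. It does not examine the boundary, and it reads the same however many fixed points there are. Neither convexity nor the classification of fixed points in \citet{touboul:08} plays any role.

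The earlier proofs obtain the explosion by introducing the scalar equation $y'=G(y)$, observing that it explodes, and applying a comparison theorem. Here it is enough to integrate the equation for $T$, which the theorem asserts in any case. The resulting bound \eqref{eq:bound} is the classical integral test for explosion. The derivation of \eqref{eq:WT} by the chain rule is the same as in \citet{touboul:10}.

\subsection{Scope of the argument}

The growth of $F$ enters theorem~\ref{theo:main} only through two facts: $G$ is positive near $+\infty$, and $1/G$ is integrable there. The theorem therefore holds for every locally Lipschitz $F$ with these two properties. We have not revisited the first-order error coefficients of \citet{touboul:10}, nor the precision and cost of the algorithm proposed there.

\appendix

\section{Borderline Cases}\label{app:borderline}

\paragraph{The excluded initial condition.}
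Let $(v_0,w_0,I(t_0))=(v_+,b\,v_+,I^*)$. If $I\equiv I^*$, the solution is constant. Otherwise put $s=\inf\{t\geq t_0\,;\,I(t)>I^*\}$. By uniqueness the solution is constant on $[t_0,s]$. For $t\in(s,t^*)$ we have $v(t)>v_+$. Indeed, if $v(t)=v_+$, the nondecreasing function $v$ would be constant on $[t_0,t]$, and \eqref{eq:three} would give $I=I^*$ on that interval. So theorem~\ref{theo:main}(ii) applies from every starting time in $(s,t^*)$, and its conclusions hold on $(s,t^*)$.

\paragraph{Short time windows.}
If $v_0>v_+$, we may take $x=v_0$ in \eqref{eq:bound}. The explosion then occurs before $\tau_1$ as soon as
\[\tau_1-t_0>\int_{v_0}^\infty\frac{\mathrm{d}v}{G(v)}.\]
If the window closes before the explosion, the hypotheses cannot guarantee a later spike. To see this, take a constant input and a time $\tau_1$ earlier than the explosion. Continue $v$ beyond $\tau_1$ as any bounded $C^1$ function, solve the linear equation for $w$, and set $I=v'-F(v)+w$. This continuous input agrees with the given one up to $\tau_1$ and produces no explosion.

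\paragraph{Discontinuous inputs.}
Suppose that $I\geq I^*$ is only locally integrable on $[t_0,\tau_1)$, as is the case for step currents. Solutions are then locally absolutely continuous and satisfy the equations almost everywhere. The existence, uniqueness and continuation statement of section~\ref{sec:orbits} remains true for both systems considered there, by Carath\'eodory's theorem \citep[Section~I.5]{hale:80}. The proof of (i) is unchanged.

For (ii), let $(v_0,w_0)\neq(v_+,b\,v_+)$. One of the inequalities $v>v_+$ and $b\,v>w$ holds at $t_0$, and it persists by \eqref{eq:monotone}. Hence $v'$ is bounded below almost everywhere by the continuous positive function $G(v)+b\,v-w$. It follows that $v$ is strictly increasing and that $T$ is locally Lipschitz. The chain rule gives \eqref{eq:WT} at $v(t)$ whenever \eqref{eq:model} holds at $t$. This covers almost every value of the potential, because a locally absolutely continuous function maps null sets to null sets. The proof from \eqref{eq:bound} onwards applies without change.

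\end{document}
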